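# Robust Mean Field LQG Social Control over an Infinite Horizon: The Exact Threshold for Decentralized Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract** – We determine when decentralized feedback can keep the worst-case social cost finite in the discounted mean field LQG model with a common adversarial drift. The system is assumed stabilizable and detectable, and the noise nondegenerate. Strategies may be nonlinear, history dependent and different for each agent. Besides the centralized $H_\infty$ level $\gamma_c$, there is a second attenuation level $\gamma_d\ge\gamma_c$, given by a deterministic problem in the dimension of one agent. Above $\gamma_d$, a periodic linear law bounds the cost per agent uniformly in the population size $N$. Strictly between the two levels, the answer depends on what the adversary knows. If it observes the agents' noises, every decentralized strategy has infinite cost once $N$ exceeds an explicit bound. If it is deterministic, affine strategies still have infinite cost for such $N$, but a nonlinear strategy has finite cost for every $N$. Even then, the optimal cost per agent tends to infinity with $N$. A scalar example has $\gamma_c=0<\gamma_d$.

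## I. Introduction

### A. Background and Motivation

Mean field social control seeks strategies with which many weakly coupled agents, each using only its own state, nearly minimize the sum of their costs. For LQG models without uncertainty, such strategies were found by Huang, Caines and Malhamé [2]. See [3] for teams that share the state average, and [4] for uniform stabilization.

Huang and Huang [5] introduced an unknown common drift into mean field games. They took it to be deterministic, arguing that agents should not expect a disturbance to read their noises. Wang, Huang and Zhang [1] studied the social optimum and made the opposite choice: their drift may use the information of all agents.

The infinite-horizon theorem of [1] assumes, among other things, that the discounted individual and averaged dynamics are stable and that the cost is uniformly concave in the drift. Under these hypotheses even the zero control has finite worst-case cost. Later work treats closed-loop designs [6], volatility uncertainty [7], minimax teams [8] and nonlinear robust mean field control [9].

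To our knowledge, two basic questions remain open. When feedback is really needed, can agents who see only their own states withstand the same disturbances as a central planner? And does the choice between the disturbance models of [1] and [5] matter?

Under connectivity and relative degree conditions, decentralized periodic controllers can approach the centralized $H_\infty$ level [10]. We show that in the model of [1] even nonlinear controllers may fail to do so.

### B. Challenge and Contribution

The state average enters the dynamics, so agents can signal to each other. As in Witsenhausen's problem [11], a lower bound for linear laws says nothing about other laws. Moreover, a deterministic adversary cannot cancel these signals, because they are random.

Assume a positive discount rate, nondegenerate noise, stabilizability and detectability. Theorems 2.1 and 3.1 describe the optimal worst-case cost per agent at attenuation level $\gamma$ as follows, with $N_0$ explicit.

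| Disturbance | Decentralized strategies | $\gamma_c<\gamma<\gamma_d$ | $\gamma>\gamma_d$ |
|---|---|---|---|
| adapted, as in [1] | all | infinite for $N\ge N_0$ | bounded in $N$ |
| deterministic, as in [5] | affine | infinite for $N\ge N_0$ | bounded in $N$ |
| deterministic, as in [5] | all | finite, but tends to $\infty$ with $N$ | bounded in $N$ |

The main contribution is the column $\gamma_c<\gamma<\gamma_d$. We also give a necessary frequency test for decentralized solvability, which is exact for fully actuated agents with symmetric drift. The results concern finiteness of the cost. We do not compute its optimal value or treat $\gamma=\gamma_d$.

Several ideas are borrowed. The linear design combines periodic simultaneous stabilization [12] with causal interpolation under a running energy bound [13]. Its memory resembles the energy tanks of passivity-based control. The lower bounds use the Chapman–Robbins inequality [14] and a change-of-measure approach to propagation of chaos, as in [15]. Defeating a jammer by shared randomness is an idea from information theory [16].

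### C. Organization and Notation

Section II treats adapted disturbances and Section III deterministic ones. Section IV gives examples, and Section V concludes. The two longest proofs are in the appendices.

We write $|z|_Q^2=z^\top Qz$, $\|z\|_\tau^2=\int_0^\tau|z|^2dt$ and $\langle a_i\rangle=a^{(N)}=\frac1N\sum_i a_i$. Matrix norms are spectral norms. The letter $c$ denotes a constant that may change from line to line.

## II. Mean Field Social Control against an Adapted Disturbance

In the model of [1], agent $i$ has dynamics
$$dx_i=(Ax_i+Bu_i+Gx^{(N)}+f)dt+\sigma dW_i,\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^r,$$
and running cost
$$e^{-\rho t}\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_{R_1}^2-\gamma^2|f|_{R_2}^2\big).$$
Here $\rho>0$, $Q\ge0$ and $R_1,R_2>0$. In [1] the factor $\gamma^2$ is absorbed in $R_2$.

Change coordinates so that $R_1=I$ and $R_2=I$, and multiply $x_i,u_i,f$ by $e^{-\rho t/2}$. Put
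$$A_\rho=A-\tfrac\rho2I,\quad \sigma_t=e^{-\rho t/2}\sigma,\quad \eta_t=e^{-\rho t/2}\eta,\quad \bar Q=(I-\Gamma)^\top Q(I-\Gamma).$$
The system and the social cost per agent become
$$dx_i=(A_\rho x_i+Bu_i)dt+dY_i,\qquad dY_i=g\,dt+\sigma_tdW_i,\qquad g=Gx^{(N)}+f,\tag{1}$$
$$J_\tau=\mathbb E\int_0^\tau\Big[\big\langle|x_i-\Gamma x^{(N)}-\eta_t|_Q^2+|u_i|^2\big\rangle-\gamma^2|f|^2\Big]dt.\tag{2}$$

The following assumptions hold throughout.

**(A0)** The initial states and the Brownian motions $W_i$ are mutually independent. The initial states have mean $\bar x_0$ and uniformly bounded second moments.

**(A1)** The matrix $\sigma$ is square and invertible.

**(A2)** $(A_\rho,B)$ and $(A_\rho+G,B)$ are stabilizable. $(A_\rho,Q^{1/2})$ and $(A_\rho+G,\bar Q^{1/2})$ are detectable.

The Hurwitz conditions of [1] imply (A2).

Let $\mathcal F_t$ be generated by all initial states and all noises up to time $t$. An *adapted disturbance* is an $\mathcal F_t$-progressive $f$ with $\mathbb E\|f\|_\tau^2<\infty$ for all $\tau$.

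An agent knows its own inputs, so observing $x_i$ amounts to observing $(x_i(0),Y_i)$. A *decentralized strategy* is a family of measurable nonanticipative maps
$$u_i(t)=\varphi_i(t,x_i(0),Y_i).$$
We require that $\mathbb E\|u_i\|_\tau^2<\infty$ whenever $g$ is deterministic and square integrable, and that (1) has an adapted solution for every deterministic $f$. The strategy is *affine* if each $\varphi_i(t,\cdot)$ is affine and continuous in the supremum norm, with bounds locally uniform in $t$.

**Problem (PI).** Minimize $\sup_{\tau<\infty}\sup_f J_\tau$ over decentralized strategies. The inner supremum is over adapted disturbances and all corresponding solutions.

Denote the value by $V_N(\gamma)$, and by $V_{N,T}(\gamma)$ if only $\tau\le T$ is allowed.

*Remark 2.1.* For a well-posed closed loop, the double supremum is the worst-case cost on $[0,\infty)$, since $f$ can be switched off at $\tau$. The maximization in [1] holds the input processes fixed. We hold the feedback laws fixed, since these are what an agent observing only $x_i$ can commit to.

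We use two elementary facts. First,
$$\big\langle|x_i-\Gamma x^{(N)}|_Q^2+|u_i|^2\big\rangle=|x^{(N)}|_{\bar Q}^2+|u^{(N)}|^2+\big\langle|x_i-x^{(N)}|_Q^2+|u_i-u^{(N)}|^2\big\rangle.\tag{3}$$
Second, output injection gives $c_0=c_0(A_\rho,B,Q)$ such that solutions of $dx=(A_\rho x+Bu)dt+\sigma_tdW$ satisfy
$$\mathbb E\|x\|_\tau^2\le c_0\,\mathbb E\big(\|Q^{1/2}x\|_\tau^2+\|u\|_\tau^2\big)+c\quad\text{for all }\tau.\tag{4}$$
The term $c$ comes only from the noise and the initial state. If $Q>0$, one may take $c_0=1/\lambda_{\min}(Q)$. The averaged system obeys a similar estimate, with $\bar Q$ in place of $Q$ and an extra term in $\|f\|_\tau^2$.

### A. An Auxiliary Control Problem

Let $\gamma_c$ be the optimal state-feedback $H_\infty$ level from $f$ to $(\bar Q^{1/2}x,u)$ in
$$\dot x=(A_\rho+G)x+Bu+f.\tag{5}$$
By (3), a planner who observes $x^{(N)}$ has bounded cost for every $\gamma>\gamma_c$.

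We recall the following standard facts [17], [18]. For $\gamma>\gamma_c$, the equation
$$\mathrm{Ric}(P):=(A_\rho+G)^\top P+P(A_\rho+G)-P(BB^\top-\gamma^{-2}I)P+\bar Q=0\tag{6}$$
has a solution $P\ge0$ for which $D$ and $F+G$ are Hurwitz, where
$$F=A_\rho-BB^\top P,\qquad C=\gamma G+\gamma^{-1}P,\qquad D=F+\gamma^{-1}C.$$
The solution of $dP_s/ds=\mathrm{Ric}(P_s)$, $P_0=0$, exists for all $s\ge0$, is nonnegative and tends to $P$.

Note that $(F,B)$ is stabilizable and $(F,C)$ is detectable. Along (5), set $g=Gx+f$ and
$$v=u+B^\top Px,\qquad y=\gamma f-\gamma^{-1}Px=\gamma g-Cx.$$
Then
$$\dot x=Fx+Bv+g=Dx+Bv+\gamma^{-1}y,\tag{7}$$
$$|x|_{\bar Q}^2+|u|^2-\gamma^2|f|^2+\tfrac d{dt}|x|_P^2=|v|^2-|y|^2.\tag{8}$$

**Problem (P0).** Compute
$$\kappa_\gamma(\xi)=\inf\ \sup_{\tau\ge0}\big(\|v\|_\tau^2-\|Cx\|_\tau^2\big),$$
where the infimum is over $x,v\in L^2(0,\infty)$ with $\dot x=Fx+Bv$ and $x(0)=\xi$.

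Here the adversary cancels the coupling, so that $g=0$. By (8), it loses $|Cx|^2$ by doing so, while the team loses $|v|^2$ by leaving the $H_\infty$ feedback. Thus $\kappa_\gamma$ is the least overdraft needed to stabilize an isolated agent. Define
$$\gamma_d=\inf\{\gamma>\gamma_c:\kappa_\gamma\equiv0\}.$$
This number does not depend on $N$, $\sigma$, $\eta$ or the initial states.

### B. Decentralized Strategy Design

**Lemma 2.1.** Suppose all agents use one periodic linear compensator that exponentially stabilizes both $(A_\rho,B)$ and (5). If the gain in (5) is at most $\gamma$, the worst-case cost at each level $\gamma'>\gamma$ is bounded uniformly in $N$.

*Proof.* The deviations $x_i-x^{(N)}$ follow the first loop and do not depend on $f$. The average follows the second loop. It is the sum of the response to $f$ and the response to the initial states and noise. Since $\sigma_t$ and $\eta_t$ are square integrable, all terms not involving $f$ have uniformly bounded mean-square norms on $[0,\infty)$. Apply the gain bound pathwise, then (3) and Young's inequality. □

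Let $\mathcal R$ be the controllable subspace of $(F,B)$ and $\mathcal N$ the unobservable subspace of $(F,C)$.

**Lemma 2.2.** Let $\kappa_\gamma\equiv0$ and $\xi\in\mathcal R\setminus\mathcal N$. There are $\theta<1$, $T_\xi>1$ and a piecewise continuous $v_0$, zero on $[0,1]$, that steers $\dot x_0=Fx_0+Bv_0$ from $\xi$ to $0$ at time $T_\xi$, with
$$E(t):=\theta^2\|Cx_0\|_t^2-\|v_0\|_t^2>0,\qquad1\le t\le T_\xi.$$

*Proof.* The free motion on $[0,1]$ gives $e_0=\|Cx_0\|_1^2>0$. Continue with a pair from (P0) whose supremum is below $e_0/4$. Its state stays in $\mathcal R$ and tends to zero. Stop once the state can be steered to zero in unit time with energy below $e_0/4$. These strict inequalities survive approximation of the middle input by a continuous one. Append the final steering and take $\theta$ close to 1. □

**Proposition 2.1.** If $\kappa_\gamma\equiv0$, some periodic compensator with one scalar state satisfies the hypotheses of Lemma 2.1.

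*Proof.* Take the data of Lemma 2.2 and put $y_0=-Cx_0$. Define a *stage* to be the following linear map $y\mapsto v$ on $[0,T_\xi]$. Start from $z(0)=0$. On $[0,1]$ let $\dot z=\theta^2y_0^\top y/\sqrt{E(1)}$ and $v=0$. Afterwards let
$$\dot z=-\frac{\theta^2|y_0|^2+|v_0|^2}{2E}z+\frac{\theta^2y_0^\top y}{\sqrt E},\qquad v=\frac{v_0}{\sqrt E}z.$$
Then $z(1)^2\le\theta^2\|y\|_1^2$, and for $t>1$,
$$\tfrac d{dt}z^2+|v|^2=\theta^2|y|^2-\theta^2\big|y-y_0z/\sqrt E\big|^2.$$
Hence
$$\|v\|_\tau\le\theta\|y\|_\tau\quad\text{for all }y\text{ and }\tau.\tag{9}$$
The input $y_0$ produces $z=\sqrt E$ for $t\ge1$, and so $v=v_0$.

Close the loop with $\dot x=Fx+Bv$, $y=-Cx$. The transition matrix $\Phi_\xi$ of the stage annihilates $\xi$. It agrees with $e^{FT_\xi}$ on $\mathcal N$, and also modulo $\mathcal R$.

Now concatenate stages, resetting $z$ each time. While the image of $\mathcal R$ under the current product is not contained in $\mathcal N$, choose the next $\xi$ in that image and outside $\mathcal N$. Each stage lowers the dimension of the image. After at most $n$ stages, the product $\Phi$ maps $\mathcal R$ into $\mathcal R\cap\mathcal N$. Since $F$ is stable on $\mathcal N$ and on $\mathbb R^n/\mathcal R$, the spectral radius of $\Phi$ is below 1. If no stage is needed, $F$ is Hurwitz and we take $v=0$.

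Repeating the sequence gives a periodic system $\dot z=a(t)z+b(t)^\top y$, $v=k(t)z$, with resets, that satisfies (9) for some $\theta<1$. By (7), agent $i$ can implement it as
$$\begin{aligned}u_i&=-B^\top Px_i+kz_i,\\ dz_i&=az_i\,dt+\gamma b^\top\big[dx_i-(Dx_i+Bkz_i)dt\big].\end{aligned}\tag{10}$$
This is defined pathwise, because $b$ is piecewise $C^1$.

The loop with $(A_\rho,B)$ is the case $g=0$, which is stable by construction. For (5) with $f=0$, (8) and (9) give $(1-\theta^2)\|y\|_\tau^2\le|x(0)|_P^2$. Thus $y,v\in L^2$, and $x\to0$ because $D$ is Hurwitz. This loop is periodic and linear, so it is exponentially stable. From a zero initial state, (8) and (9) give gain at most $\gamma$. □

We also need a cruder device. Let $\Pi$ be the spectral projection onto the stable subspace of $F$. The range of $I-\Pi$ lies in $\mathcal R$. Hence there is a continuous matrix function $\Lambda$ such that $v(t)=\Lambda(t)\xi$ steers $\dot x=Fx+Bv$ from $\xi$ to $e^F\Pi\xi$ in unit time.

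Write $u_i=-B^\top Px_i+v_i$. We say that agent $i$ *corrects at time* $s$ if
$$v_i(t)=\Lambda(t-s)x_i(s),\qquad s\le t<s+1.$$

### C. The Solvability Threshold

The key step is that no decentralized strategy can avoid (P0). Let $V_N^{\det}$ denote the value of (PI) when $f$ must be deterministic.

**Proposition 2.2.** Let $\gamma>\gamma_c$ and $0<\gamma_0<\gamma$. Then $\kappa_\gamma\equiv0$ in each of the following cases:

(a) $\sup_TV_{N,T}(\gamma_0)<\infty$ for some $N\ge\max\{2,4c_0\gamma^2\|G\|^2\}$;

(b) $\liminf_{N\to\infty}V_N^{\det}(\gamma_0)<\infty$.

*Proof.* See Appendix A. □

**Theorem 2.1.** Assume (A0)–(A2). Then $\gamma_d<\infty$. Put $N_0=\max\{2,4c_0\gamma_d^2\|G\|^2\}$.

(i) If $\gamma>\gamma_d$, one law of the form (10), used by all agents and independent of $N$, has worst-case cost bounded uniformly in $N$.

(ii) If $\gamma_c<\gamma<\gamma_d$ and $N\ge N_0$, then $V_{N,T}(\gamma)$ is finite for each $T$, but tends to infinity with $T$. In particular, every decentralized strategy has infinite cost in (PI).

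*Proof.* Fix any $P$ as above, and let all agents correct at the multiples of $\ell$, with $v_i=0$ otherwise. The period map of the deviations is $e^{F\ell}\Pi$. That of the average is exponentially small in $\ell$, since $F+G$ is Hurwitz. For large $\ell$, Lemma 2.1 applies at some finite level. Proposition 2.2 then gives $\gamma_d<\infty$.

For (i), apply Proposition 2.1 and Lemma 2.1 at a level below $\gamma$ where $\kappa\equiv0$.

For (ii), use $u_i=-B^\top Px_i$ with $P$ taken at a level in $(\gamma_c,\gamma)$. The proof of Lemma 2.1 needs no stability on a finite horizon, so $V_{N,T}(\gamma)<\infty$. This value is nondecreasing in $T$. If it were bounded, Proposition 2.2(a) would give $\kappa_{\gamma'}\equiv0$ for $\gamma<\gamma'<\gamma_d$, a contradiction. □

We next make the threshold checkable. Let $H(s)=C(sI-F)^{-1}B$, with $\|H\|=\infty$ at poles. Let $a_F$ be the largest real part of an eigenvalue of $F$. Every eigenvalue in the closed right half-plane is a pole of $H$.

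**Proposition 2.3.** Let $\gamma>\gamma_c$.

(i) If $\kappa_\gamma\equiv0$, then $\sup_\omega\|H(\alpha+i\omega)\|>1$ for all $\alpha\in[0,a_F]$.

(ii) Suppose the eigenvalues of $F$ in the closed right half-plane are real and semisimple. If $\|H(\alpha)\|>1$ for all $\alpha\in[0,a_F]$, then $\kappa_\gamma\equiv0$.

*Proof.* (i) Suppose the supremum is at most 1. Then $\alpha<a_F$, and no eigenvalue has real part $\alpha$. Take a real $\xi\ne0$ in the spectral subspace for $\operatorname{Re}s>\alpha$, and apply Lemma 2.2 to it.

Since $\theta H$ has norm below 1 on the line, the strict Kalman–Yakubovich–Popov lemma [19] gives a symmetric $X$ with
$$\tfrac d{dt}\big(e^{-2\alpha t}x^\top Xx\big)\ge e^{-2\alpha t}\big(\theta^2|Cx|^2-|v|^2\big)$$
along $\dot x=Fx+Bv$. The free motion on $(-\infty,0]$ ending at $\xi$ gives $\xi^\top X\xi\ge0$. The pair $(x_0,v_0)$ gives
$$-\xi^\top X\xi\ge e^{-2\alpha T_\xi}E(T_\xi)+2\alpha\int_0^{T_\xi}e^{-2\alpha t}E\,dt>0,$$
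a contradiction.

(ii) Take right coprime polynomial matrices with $(sI-F)^{-1}B=M_1(s)M_2(s)^{-1}$. By stabilizability, for $\alpha\ge0$ every solution of $(\alpha I-F)\xi=Bv$ has the form $(M_1(\alpha)\zeta,M_2(\alpha)\zeta)$. So the open set
$$\mathcal O=\{(\alpha,\zeta)\in\mathbb R\times\mathbb R^r:|M_2(\alpha)\zeta|<|CM_1(\alpha)\zeta|\}$$
has points over every $\alpha\in[0,a_F]$. Each eigenvector $\xi_0$ with eigenvalue $\alpha_0\ge0$ gives a point $(\alpha_0,\zeta_0)\in\mathcal O$ with $M_1(\alpha_0)\zeta_0=\xi_0$.

The component of this point reaches $\alpha<0$. Otherwise let $\beta\ge0$ be the infimum of $\alpha$ on it. Pick $(\beta,\zeta')\in\mathcal O$, and a point $(\alpha,\zeta)$ of the component with $\alpha$ close to $\beta$. A quadratic form positive at $\zeta$ and $\zeta'$ is positive on the segment from $\zeta$ to one of $\pm\zeta'$. By openness the component then extends below $\beta$, a contradiction.

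Choose a smooth path $(\alpha(s),\zeta(s))$ in $\mathcal O$ from $(\alpha_0,\zeta_0)$ to a point with $\alpha<0$, constant near $s=0$ and for $s\ge1$. Set
$$w(t)=e^{\int_0^t\alpha(\varepsilon s)ds}\zeta(\varepsilon t),\qquad x=M_1(\tfrac d{dt})w,\qquad v=M_2(\tfrac d{dt})w.$$
This is a square integrable trajectory from $\xi_0$. Apart from the exponential factor, it equals $(M_1(\alpha)\zeta,M_2(\alpha)\zeta)+O(\varepsilon)$. For small $\varepsilon$ we get $|v|\le|Cx|$ at all times, so $\kappa_\gamma(\xi_0)=0$.

Now take any $\xi$. If $e^{Ft}\xi\to0$, use $v=0$. Otherwise $e^{-\alpha_0t}e^{Ft}\xi\to\xi_0$ for such an eigenpair. The function $\kappa_\gamma$ is homogeneous of degree two. It is upper semicontinuous, because a small initial error can be removed by stabilizing feedback. Hence $\kappa_\gamma(e^{Ft}\xi)=o(e^{2\alpha_0t})$. Meanwhile the free motion earns $\|Cx\|_t^2\ge ce^{2\alpha_0t}$ with $c>0$. Waiting long enough gives $\kappa_\gamma(\xi)=0$. □

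**Corollary 2.1.** Suppose $BB^\top>0$ and $ABB^\top$ is symmetric. Then
$$\gamma_d=\inf\{\gamma>\gamma_c:\ \|H(\alpha)\|>1\text{ for all }\alpha\in[0,a_F]\}.$$

*Proof.* In coordinates where $BB^\top=I$, the matrix $F$ is symmetric. Then $HH^*=C[(\alpha I-F)^2+\omega^2I]^{-1}C^\top$ is largest at $\omega=0$, and the two tests coincide. □

## III. Mean Field Social Control against a Deterministic Disturbance

Simultaneous corrections stabilize the deviations, but they are costly if the adversary makes the average large at just those times. The strategy below lets the agents agree on correction times that a deterministic adversary cannot predict. They draw the randomness from their own noise and share it through $G$.

### A. Decentralized Strategy Design

Fix $\gamma_c<\gamma_1<\gamma$, and take $P,F,\Lambda$ at level $\gamma_1$.

If $Ge^{(F+G)t}B\equiv0$, then $e^{Ft}B=e^{(F+G)t}B\to0$. By stabilizability $F$ is Hurwitz, and $v_i=0$ suffices by Lemma 2.1.

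Otherwise there is a continuous pulse $p$ on $[0,1]$ whose response
$$\psi(t)=\int_0^tGe^{(F+G)(t-s)}Bp(s)ds$$
satisfies $\|\psi\|_1=1$. Choose an integer $L$ and a gain $K$. Put $\ell=L+2$, $t_k=k\ell$ and $\epsilon_k=e^{-\rho t_k/2}$. Let $\{\cdot\}$ denote the fractional part and $e_1$ the first coordinate vector. In period $k$ the agents proceed as follows.

1. At time $t_k+1$, agent 1 computes
$$U=\big\{K\epsilon_k^{-1}e_1^\top\big(Y_1(t_k+1)-Y_1(t_k)\big)\big\}.$$
2. On $[t_k+1,t_k+2)$, it applies $v_1=NK\epsilon_kU\,p(t-t_k-1)$.
3. Each agent computes
$$S_i=\frac1{K\epsilon_k}\int_{t_k+1}^{t_k+2}\psi(t-t_k-1)^\top dY_i$$
and corrects at time $t_k+2+\lfloor L\{S_i\}\rfloor$.

At all other times $v_i=0$. The dynamics are linear between integer times, so the closed loop is well posed and has finite second moments.

### B. Solvability

Call $f$ *$d$-delayed* if it is progressive for $\mathcal F_{(t-d)^+}$. Deterministic disturbances are $d$-delayed for every $d$.

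**Theorem 3.1.** Assume (A0)–(A2), and let $\gamma>\gamma_c$.

(i) There is $d<\infty$ such that, for every $N$, some decentralized strategy has finite worst-case cost over all $d$-delayed disturbances. In particular, $V_N^{\det}(\gamma)<\infty$.

(ii) If $\gamma<\gamma_d$ and $N\ge N_0$, every affine decentralized strategy has infinite worst-case cost over deterministic disturbances.

(iii) If $\gamma<\gamma_d$, then $V_N^{\det}(\gamma)\to\infty$ as $N\to\infty$.

*Proof.* Part (i) is proved in Appendix B. Part (iii) follows from Proposition 2.2(b).

For (ii), write $J_\tau=\mathbb E\|Z\|_\tau^2-\gamma^2\mathbb E\|f\|_\tau^2$, where $Z$ collects the weighted tracking errors and inputs. Under an affine strategy, $Z=Z_0+\mathcal Tf$ pathwise, with $\mathcal T$ deterministic, causal and linear.

Suppose the cost is bounded over deterministic $f$. Taking $f=0$ bounds $\mathbb E\|Z_0\|_\tau^2$, and scaling $f$ gives $\|\mathcal Tf\|_\tau\le\gamma\|f\|_\tau$. By Young's inequality, the cost is then bounded over adapted $f$ at every level above $\gamma$. This contradicts Theorem 2.1(ii). □

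## IV. Examples

**Example 1 (scalar agents).** Let $n=1$, $B=1$, $a=A_\rho>0$, $\beta=-(a+G)>0$ and $q=\bar Q\le a\beta$. Solving (6) gives $P\le q/\beta$, so $F\ge0$. The test of Corollary 2.1 becomes $F<|C|$, and (6) gives $F^2-C^2=a^2+q-\gamma^2G^2$. Hence
$$\gamma_c^2=\frac q{q+\beta^2},\qquad\gamma_d^2=\frac{a^2+q}{(a+\beta)^2}.$$
Take $a=Q=1$ and $G=-2$.

For $\Gamma=1/2$, we get $\gamma_c^2=1/5$, $\gamma_d^2=5/16$ and $N_0=5$. The concavity condition of [1] holds for $\gamma^2>1/4$, so it does not ensure decentralized solvability.

For $\Gamma=1$, we get $\gamma_c=0$, $\gamma_d=1/2$ and $N_0=4$. Nonlinear strategies have finite cost against deterministic disturbances at every positive level. With four or more agents, no decentralized strategy has finite cost against adapted disturbances at any level below $1/2$.

**Example 2 (static gains are far from sufficient).** Let $B=Q=\Gamma=I$, $A_\rho=\operatorname{diag}(1,\dots,n)$ and $G=-2nI$. Then $P=0$, and Corollary 2.1 gives $\gamma_d=1/(2n)$.

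A common static law $u_i=-Kx_i$ must make $A_\rho-K$ Hurwitz. Taking traces gives $\|K\|>(n+1)/2$. The gain bound at frequency zero gives $\|K\|\le\gamma(2n+\|K\|)$. Such laws therefore need $\gamma>1/5$ for every $n$.

## V. Concluding Remarks

Under (A0)–(A2), and among levels above $\gamma_c$, the number $\gamma_d$ is the threshold for a cost per agent bounded uniformly in $N$, in both disturbance models. For a fixed large population it remains the threshold against the adapted disturbance of [1]. Against a deterministic disturbance, nonlinear signalling gives finite cost at every level above $\gamma_c$.

The optimal cost above $\gamma_d$, the growth rate of $V_N^{\det}$ below it, and the case of degenerate noise are not addressed here.

## Appendix A: Proof of Proposition 2.2

Fix $\gamma_0<\gamma_1<\gamma$. By Young's inequality, a bound on the worst-case cost at level $\gamma_0$ gives
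$$\mathcal L_\tau:=\mathbb E\int_0^\tau\big\langle|x_i-\Gamma x^{(N)}|_Q^2+|u_i|^2\big\rangle dt\le c+\gamma_1^2\,\mathbb E\|f\|_\tau^2\tag{A.1}$$
for the relevant disturbances. The constant does not depend on the horizon or, in case (b), on $N$ along a suitable sequence.

Put $I(h)=\|\sigma_t^{-1}h\|_T^2$. A *response on $[0,T]$ with constant $M$* is a causal map $g\mapsto(m,w)$ between $L^2(0,T)$ spaces that is Lipschitz on bounded sets and satisfies
$$\dot m=A_\rho m+Bw+g,\qquad m(0)=\bar x_0,$$
$$\|\bar Q^{1/2}m\|_\tau^2+\|w\|_\tau^2\le M+\gamma_1^2\|g-Gm\|_\tau^2\quad(\tau\le T),\tag{A.2}$$
$$\|(m,w)(g_0+h)-(m,w)(g_0)\|_T^2\le Me^{I(h)}\quad\text{whenever }g_0=Gm(g_0).\tag{A.3}$$
We first show that responses force $\kappa_\gamma\equiv0$, and then construct them in each case.

**Lemma A.1.** If responses exist for all $T$ with the same $M$, then $\kappa_\gamma\equiv0$.

*Proof.* *Step 1: feedback equations are solvable.* Let $\Theta$ be a bounded matrix function and $e\in L^2$. We claim that $g=\Theta m(g)+e$ has a solution.

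The map $(s,g)\mapsto\mathbf 1_{[0,s]}(\Theta m(g)+e)$ is continuous and vanishes at $s=0$. It is compact, because $m$ is bounded in $H^1$ on bounded sets. By the Leray–Schauder theorem [20, Thm. 11.6], it has a fixed point at $s=T$ if its fixed points are bounded uniformly in $s$. At a fixed point, (A.2) and the state equation give $|m(\tau)|^2\le c_T(1+\|m\|_\tau^2)$ for $\tau\le s$. Gronwall's inequality gives the bound.

*Step 2: a terminal term.* Given $g$ and $\tau$, use Step 1 to keep $g$ on $[0,\tau]$ and continue it with $g-Gm=\gamma^{-2}P_{T-t}m$. Completion of squares gives
$$\int_\tau^T\big(|m|_{\bar Q}^2+|w|^2-\gamma^2|g-Gm|^2\big)dt\ge|m(\tau)|_{P_{T-\tau}}^2.$$
Combine this with causality, $\gamma_1<\gamma$ and (A.2) at time $T$. For every $g$ and $\tau$ we obtain
$$\|\bar Q^{1/2}m\|_\tau^2+\|w\|_\tau^2+|m(\tau)|_{P_{T-\tau}}^2\le M+\gamma_1^2\|g-Gm\|_\tau^2.\tag{A.4}$$

*Step 3: a large attack of fixed duration.* Take $g_0=Gm(g_0)$ from Step 1. Fix $\xi\in\mathbb R^n$ and $t_*,\lambda>0$, and set
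$$h(t)=-\gamma^{-1}Ce^{Dt}\xi\,\mathbf 1_{[0,t_*]}(t),$$
$$(x,u)=\lambda^{-1}\big[(m,w)(g_0+\lambda h)-(m,w)(g_0)\big].$$
This pair solves (5) with $x(0)=0$ and $f=h-Gx$.

Below, $c$ and $\delta$ do not depend on $T$, $t_*$ or $\lambda$. The symbol $o(1)$ refers to $T\to\infty$ with $t_*$ and $\lambda$ fixed.

By (A.3), $x$ and $u$ are bounded in $L^2(0,T)$ uniformly in $T$. So is $\dot x$. Hence $\sup|x|$ is bounded uniformly in $T$, and $x(\tau_T)\to0$ for some $\tau_T\in[T/4,T/2]$.

The left side of (A.4) is a squared seminorm. Apply (A.4) at $g_0$ and at $g_0+\lambda h$, where $g-Gm$ equals $0$ and $\lambda f$. For fixed $\gamma_2\in(\gamma_1,\gamma)$, the triangle inequality gives
$$\|\bar Q^{1/2}x\|_\tau^2+\|u\|_\tau^2+|x(\tau)|_{P_{T-\tau}}^2\le\gamma_2^2\|f\|_\tau^2+c\lambda^{-2}.$$
Define $v$ and $y$ as in Section II-A. Detectability bounds $\|x\|_\tau^2$, and hence $\|y\|_\tau^2$, by $c(\|f\|_\tau^2+\lambda^{-2})$. Integrate (8) and use $P_s\to P$. For some $\delta\in(0,1)$,
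$$\|v\|_\tau^2\le(1-\delta)\|y\|_\tau^2+c\lambda^{-2}+o(1),\qquad\tau\le T/2.\tag{A.5}$$

*Step 4: a trajectory for (P0).* Let $(\check x,\check v)=(e^{Dt}\xi,0)$ up to time $t_*$. Afterwards let it follow $\dot{\check x}=F\check x+B\check v$ under a fixed stabilizing feedback. Put $(\hat x,\hat v)=(x+\check x,v+\check v)$.

By (7) and the choice of $h$, we have $\dot{\hat x}=F\hat x+B\hat v$ and $\hat x(0)=\xi$. On $[0,t_*]$ we have $\hat v=v$ and $C\hat x=-y$. After $t_*$, these two identities hold up to errors of $L^2$ norm at most $c|e^{Dt_*}\xi|$. The margin $\delta$ absorbs the cross terms, so (A.5) gives
$$\|\hat v\|_\tau^2-\|C\hat x\|_\tau^2\le c\big(\lambda^{-2}+|e^{Dt_*}\xi|^2\big)+o(1),\qquad\tau\le\tau_T.$$
From $\tau_T$ on, switch $\hat x$ to the stabilizing feedback. This adds $o(1)$ to the input energy. Letting $T\to\infty$ yields
$$\kappa_\gamma(\xi)\le c\big(\lambda^{-2}+|e^{Dt_*}\xi|^2\big).$$
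Now let $\lambda,t_*\to\infty$. □

To construct responses, fix $T$ and describe an agent by the triple $(x(0),Y,\int u)$, with the uniform topology on paths. Its state is a continuous linear function of the triple. Let $\nu_N$ be the average of the agents' laws when $g=0$. It has three properties:

- $x(0)$ has mean $\bar x_0$;
- $Y$ has the law of $\int\sigma_tdW$;
- the increments of $Y$ after any time are independent of the triple up to that time.

For any law $\nu$ with these properties, let $\nu^g=Z_g\nu$, where $Z_g(Y)$ is the Cameron–Martin density for the drift $g$. Thus $\nu_N^g$ is the average law under a deterministic $g$. Define $(m,w)(g)=\int(x,u)\,d\nu^g$. We have
$$\int\frac{Z_{g+h}Z_{g+h'}}{Z_g^2}\,d\nu^g=\exp\int_0^T(\sigma_t^{-1}h)^\top(\sigma_t^{-1}h')\,dt.$$

Suppose $(x,u)$ has a finite second moment under one $\nu^g$. By Cauchy–Schwarz, $(m,w)$ is then defined everywhere and Lipschitz on bounded sets, and
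$$\|(m,w)(g+h)-(m,w)(g)\|_T^2\le e^{I(h)}\int\|(x,u)-(m,w)(g)\|_T^2\,d\nu^g.\tag{A.6}$$
The three properties give causality and the state equation. It remains to verify (A.2) and (A.3).

**Case (a).** For each $T$, take a strategy satisfying (A.1) for $\tau\le T$, and let $\nu=\nu_N$. Given a deterministic $g$, the disturbance $f=g-Gx^{(N)}$ is adapted and makes the agents independent. Let $x_i^\circ,u_i^\circ$ be their centered states and inputs, and put
$$\Sigma_\tau=\big\langle\mathbb E\big(\|Q^{1/2}x_i^\circ\|_\tau^2+\|u_i^\circ\|_\tau^2\big)\big\rangle.$$
By independence, (3) and (4),
$$\mathcal L_\tau\ge\|\bar Q^{1/2}m\|_\tau^2+\|w\|_\tau^2+(1-N^{-1})\Sigma_\tau,$$
$$\mathbb E\|f\|_\tau^2\le\|g-Gm\|_\tau^2+N^{-1}\|G\|^2(c_0\Sigma_\tau+c).$$
With the condition on $N$, (A.1) yields
$$\|\bar Q^{1/2}m\|_\tau^2+\|w\|_\tau^2+\tfrac14\Sigma_\tau\le c+\gamma_1^2\|g-Gm\|_\tau^2.$$
This proves (A.2). At $g_0=Gm(g_0)$, it also bounds $\Sigma_T$. By (4), the average variance of $(x_i,u_i)$ is then bounded uniformly in $T$. Apply (A.6) to each agent separately and average. This gives (A.3), and Lemma A.1 applies.

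**Case (b).** Take strategies satisfying (A.1) for deterministic $f$, along a sequence $N\to\infty$. Fix $T$ and $f$. Let $\mu_N$ be the empirical law of the closed-loop triples, and let $g^N=Gx^{(N)}+f$, which is now random.

By (A.1), $\mathbb E\langle\|u_i\|_T^2\rangle$ is bounded. The linear equations then bound the averaged second moments of the triples, and make $\mu_N$ and $x^{(N)}$ tight. In particular, $g^N$ is tight in $L^2$.

**Lemma A.2.** For every measurable $\chi$ with $|\chi|\le1$, put $\Delta_N(g)=\int\chi\,d\mu_N-\int\chi\,d\nu_N^g$. Then $\Delta_N(g^N)\to0$ in probability.

*Proof.* Fix $\varepsilon>0$. By tightness, there are finitely many deterministic $g_j$ such that the events $\mathcal A_j=\{I(g^N-g_j)<\varepsilon^2\}$ together have probability at least $1-\varepsilon$ for every $N$.

Let $\phi=\sigma_t^{-1}(g^N-g_j)$, set to zero once its energy reaches $\varepsilon^2$. By Girsanov's theorem, there is a measure $\mathbb P_j$ under which the processes $W_i^j=W_i+\int\phi$ are independent Brownian motions. It leaves the law of the initial states unchanged, and $\mathbb E_j(d\mathbb P/d\mathbb P_j)^2\le e^{N\varepsilon^2}$.

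On $\mathcal A_j$ we have $Y_i=\int g_j\,dt+\int\sigma_tdW_i^j$. Hoeffding's inequality therefore gives
$$\mathbb P_j\big(\mathcal A_j,\ |\Delta_N(g_j)|>2\varepsilon\big)\le2e^{-2N\varepsilon^2}.$$
By Cauchy–Schwarz, the $\mathbb P$-probability of this event tends to zero. On $\mathcal A_j$ we also have $|\Delta_N(g^N)-\Delta_N(g_j)|\le(e^{\varepsilon^2}-1)^{1/2}$. Sum over $j$, let $N\to\infty$, and then let $\varepsilon\to0$. □

*The laws $\nu_N$ are tight.* Take $f=0$ and fix $R$. By Markov's inequality, with probability at least $1/2$ we have both $I(g^N)\le c_T$ and $\mu_N(\|u\|_T>R)\le c_T/R^2$. By Lemma A.2, for large $N$ some $g$ satisfies $I(g)\le c_T$ and $\nu_N^g(\|u\|_T>R)\le2c_T/R^2$. Then
$$\nu_N(\|u\|_T>R)\le e^{I(g)/2}\,\nu_N^g(\|u\|_T>R)^{1/2}\le c_T'/R.$$
This proves tightness. Pass to a subsequence with $\nu_N\to\nu$. The limit keeps the three properties above. Since the law of $Y$ is fixed and $g\mapsto Z_g$ is continuous in $L^1$, we have $\nu_N^g\to\nu^g$ weakly, uniformly for $g$ in compact sets.

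*Identification of limits.* For any deterministic $f$, let $(\mu,\bar x)$ be a subsequential limit in law of $(\mu_N,x^{(N)})$. By Lemma A.2 and uniform integrability, almost surely
$$\mu=\nu^g,\qquad g=G\bar x+f,\qquad\bar x=\int x\,d\mu.$$
By Fatou's lemma, $(x,u)$ has a finite second moment under $\mu$ almost surely. Hence the map $(m,w)$ defined by $\nu$ is causal and Lipschitz on bounded sets.

For two solutions of $g=Gm(g)+f$, these properties give $|m(\tau)-m'(\tau)|^2\le c\|m-m'\|_\tau^2$. By Gronwall's inequality the solution is unique. So $g$ and $\mu$ are deterministic.

*The two bounds.* Given any $g$, choose $f=g-Gm(g)$. The limit is then $\mu=\nu^g$. Now (A.1), (3), Fatou's lemma and Jensen's inequality give (A.2).

For $f=0$, (A.1), (3) and the two detectability estimates bound $\mathbb E\langle\|x_i\|_T^2+\|u_i\|_T^2\rangle$ uniformly in $N$ and $T$. The same bound holds for the second moment under $\nu^{g_0}$, so (A.6) gives (A.3). Lemma A.1 completes the proof. □

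## Appendix B: Proof of Theorem 3.1(i)

Use the strategy of Section III-A with $d=\ell$. Only the case with a pulse remains. Condition on $\mathcal F_{t_k}$. The states at $t_k$ and the disturbance over the whole period are then fixed.

*Step 1: the agents agree on an unpredictable time.* By linearity,
$$U=\{K(s_1+\zeta_0)\},\qquad S_i=s_0+U+\zeta_i/K.$$
Here $s_0$ and $s_1$ are $\mathcal F_{t_k}$-measurable. The vector $(\zeta_0,\dots,\zeta_N)$ is centered Gaussian, and its law does not depend on $k$, $K$, the past or $f$.

The variance of $\zeta_0$ is positive, because its kernel against $dW_1$ tends to $e^{-\rho/2}e_1^\top\sigma\ne0$ at the end of the first unit interval. So for large $K$ the density of $U$ is at most 2, whatever $s_1$ is. Therefore $\vartheta=\lfloor L\{s_0+U\}\rfloor$ takes each value with probability at most $2/L$.

Call the period *good* if every agent corrects at $s=t_k+2+\vartheta$. This happens whenever $\max_i|\zeta_i|\le\sqrt K$ and $s_0+U$ is farther than $K^{-1/2}$ from $\mathbb Z/L$. The probability of a bad period is thus at most
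$$\pi_K=\mathbb P\big(\max_i|\zeta_i|>\sqrt K\big)+4LK^{-1/2},$$
which tends to zero as $K\to\infty$.

*Step 2: a dissipation inequality.* For $X=(x_1,\dots,x_N)$ and $a,b>0$, define
$$\mathcal S(X)=|x^{(N)}|_P^2+a|x^{(N)}|^2+b\big\langle|x_i-x^{(N)}|^2\big\rangle.$$
Let $\mathcal J$ be the integral of (3) over the period, plus $\mathcal S$ at its end. It is a nonnegative quadratic form in the trajectory. Write $\xi=x^{(N)}(t_k)$ and $\delta^2=\langle|x_i(t_k)-\xi|^2\rangle$, and let $\|f\|$ be the $L^2$ norm over the period.

For the realized correction times, split the trajectory as $X'+X''$. Here $X'$ is the response to $X(t_k)$ and $f$, and $X''$ is the response to the noise and the pulse. There are finitely many patterns of correction times, and $U$ is bounded. Hence $\mathbb E\mathcal J(X'')\le c''\epsilon_k^2$, with $c''$ independent of $k$, the past and $f$.

Let $x^0$ solve $\dot x^0=(F+G)x^0+f$ from $\xi$. In a good period, the average of $X'$ equals $x^0$ up to time $s$. The deviations of $X'$ do not depend on $f$, and their period map is $e^{F\ell}\Pi$. By (8) at level $\gamma_1$ and the stability of $F+G$,
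$$\begin{aligned}\mathcal J(X')\le{}&|\xi|_P^2+\gamma_1^2\|f\|^2+c|x^0(s)|^2+ac\big(e^{-\mu L}|\xi|^2+\|f\|^2\big)\\&+\big(c_L+b\|e^{F\ell}\Pi\|^2\big)\delta^2.\end{aligned}$$
Here $c$ and $\mu>0$ do not depend on $a,b,L,K,N$, and $c_L$ does not depend on $a,b,K,N$.

Stability also bounds the sum of $|x^0|^2$ over the $L$ possible correction times by $c(|\xi|^2+\|f\|^2)$. Step 1 therefore gives
$$\mathbb E|x^0(s)|^2\le\frac cL\big(|\xi|^2+\|f\|^2\big).$$
In a bad period, $\mathcal J(X')\le c'(|\xi|^2+\delta^2+\|f\|^2)$, with $c'$ independent of $K$ and $k$.

Fix $\gamma_2\in(\gamma_1,\gamma)$. Choose, in this order, $a$ small, $L$ large, $b$ large and $K$ large. The choices of $a$ and $L$ do not depend on $N$. For some $\varepsilon>0$ we obtain
$$\mathbb E\mathcal J(X')\le|\xi|_P^2+\tfrac a2|\xi|^2+\tfrac b2\delta^2+\gamma_2^2\|f\|^2\le(1-\varepsilon)\big(\mathcal S(X(t_k))+\gamma^2\|f\|^2\big).$$

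*Step 3: summation.* Restore $X''$ and $\eta_t$ by Young's inequality, and take expectations. This gives
$$J_{t_{k+1}}-J_{t_k}+\mathbb E\mathcal S(X(t_{k+1}))\le\mathbb E\mathcal S(X(t_k))+c_N\epsilon_k^2.$$
Since $\sum_k\epsilon_k^2<\infty$, the costs $J_{t_k}$ are bounded uniformly in $k$ and $f$. For a general $\tau$, set $f=0$ after $\tau$ and extend to the next $t_k$. This can only increase the cost. □
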